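# On the Large-Array Capacity of "Beam-Pointing" Channels with Feedback: The Case of Stationary Gaussian Motion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A millimeter-wave (mmWave) base station must keep a narrow beam on a moving user, and can do so from the backscatter of its own data signal. Existing capacity results for such "beam-pointing" channels redraw the Angle-of-Departure (AoD) independently in every block. We let it follow a stationary Gaussian trajectory, not necessarily Markov, whose spectrum scales regularly with the number $M$ of beams, and we let $M\to\infty$ with a cost budget polynomial in $M$. For finite alphabets, arbitrary memoryless noise on both links, and block lengths at least logarithmic but subpolynomial in $M$, we obtain the limiting capacity in single-letter form, apart from boundary cases. With the AoD known at the receiver, it is the largest forward mutual information for which the echo carries a sensing rate given by reverse water-filling on the motion spectrum. It is zero if no input supplies that rate. The formula holds under an average cost constraint, and under a peak constraint when the echo is deterministic. For Gaussian noise and fixed block length, we find the coefficient of $\log M$ in the capacity under either constraint, again apart from boundary cases.

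## I. Introduction

Directional transmission overcomes mmWave path loss only while the base station (BS) points at the user. In joint communication and sensing (JCAS), the BS learns the AoD from the echo of the signal that carries the data. For a moving user the two tasks depend on each other. The BS hears an informative echo only if it has predicted the AoD well enough to illuminate it, and it can predict only from earlier echoes.

Li and Caire [1], [2] introduced the binary beam-pointing (BBP) channel as a first step toward the capacity of such channels with memory and feedback. Their channel is noiseless, and its state is constant within a block and independent across blocks, as in [3]. They found its capacity, and observed that the BS need only confine the AoD to a set that it can afford to illuminate. Bounds for a Gaussian version, again with independent blocks, appear in [4], [5]. Single-letter JCAS results are available for memoryless states [6]. For a Gauss–Markov target distinct from the receiver, [7] gives an outer bound in the form of a stochastic control problem. We know of no matching bounds on the capacity of a beam-pointing channel with correlated blocks.

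We draw on several earlier ideas. Noisy prediction governs the pre-log of stationary fading channels [8], [9], and predictive quantization attains reverse water-filling [10]. Our sensing condition resembles the data-rate theorems of control [11]. Our schemes use random-coding search [12], labeling by residues [13], the error-event analysis of trellis codes [14], and the doubling of resolution in adaptive sparse recovery [15].

*Contribution:* We consider stationary Gaussian motion under the scaling in Assumption 1. The following results hold as $M\to\infty$, away from boundary cases.

- Theorem 1 gives a single-letter capacity for all finite-alphabet forward and echo channels, with channel state information at the receiver (CSIR) and block lengths from order $\log M$ to $M^{o(1)}$. The cost constraint is on the average, or on the peak if the echo is deterministic, as it is in [1].
- Theorem 2 gives the capacity in the same setting without CSIR, when the channel output is fed back. Separate sensing and communication is then optimal.
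- Theorem 3 gives the pre-log of the Gaussian channel with a noisy echo, CSIR and fixed block length, under peak or average power.

The converses rest on one inequality (Lemma 2). It says that, on the logarithmic scale, no adaptive measurement of the past predicts the trajectory better than observations in white noise of the same resolution.

*Organization:* Section II defines the model. Section III states and proves the theorems. Section IV evaluates them, and Section V concludes.

*Notations:* We write $[n]=\{1,\dots,n\}$ and $x^+=\max(x,0)$. Vectors are underlined, $\log$ has base 2, and $0^0=1$. Integrals over the frequency $\nu$ run over $[-\frac12,\frac12]$. "With high probability" (w.h.p.) and $o(\cdot)$ refer to $M\to\infty$.

## II. System Model

There are $M=2^\Lambda$ directions, indexed by the integers modulo $M$. A transmission has $\ell$ blocks of $L$ channel uses, and $n=\ell L$. The trajectory $(\Theta_i)_{i\in\mathbb Z}$, measured in beamwidths, is a zero-mean stationary Gaussian process with spectral density $f_M$. The state in block $i$ is
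$$S_i=\lfloor\Theta_i\rfloor \bmod M .$$
At use $j$ of block $i$ the BS sends $\underline X_{i,j}\in\mathcal U^M$. Only the entry $U_{i,j}=\underline X_{i,j}(S_i)$ reaches the user. A fixed memoryless channel $P_{YZ|U}$ produces the output $Y_{i,j}$ and the echo $Z_{i,j}$. We regard these as functions of $U_{i,j}$ and of i.i.d. noise. The noise, the trajectory and the message are independent. We study two models.

- **Finite model.** All alphabets are finite, $0\in\mathcal U$, and the cost $b(\underline X)$ is the number of nonzero entries. The channel law of [1] is $Y=Z=U\in\{0,1\}$.
- **Gaussian model.** Here $\mathcal U=\mathbb C$, $b(\underline X)=\|\underline X\|^2$, $Y=U+N$ and $Z=U+N'$. The noises are circular Gaussian with fixed positive variances, and may be correlated.

**Definition 1.** A code of rate $R$ has a uniform message $W\in[2^{nR}]$. Each input is a function of $W$ and of all earlier echoes. The decoder observes $(Y^n,S^\ell)$, unless we state that there is no CSIR.

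**Definition 2.** The capacity $C^{\rm peak}$ is the supremum of rates achievable with vanishing average error probability as $\ell\to\infty$, subject to $b(\underline X_{i,j})\le B$ for all $i,j$. The capacity $C^{\rm avg}\ge C^{\rm peak}$ is defined with the constraint $\frac1n\sum_{i,j}\mathbb E\,b(\underline X_{i,j})\le B$.

Capacity is thus defined for each $M$ before $M$ grows. We make the following assumption throughout.

**Assumption 1.**

(a) $B=M^{\beta+o(1)}$ with $0<\beta\le1$.

(b) $\operatorname{Var}\Theta_i\le(M/\Lambda)^2$.

(c) Outside a finite set of frequencies, $\varphi_M=\frac1{2\Lambda}\log(1+f_M)$ converges locally uniformly to a continuous function $\varphi$.

Condition (b) makes wrap-around rare, and it implies $0\le\varphi\le1$. Section IV shows that Gauss–Markov and band-limited trajectories are included.

## III. Main Results

For $a\ge0$ define
$$\Psi(a)=\int\max\{\varphi(\nu),a\}\,d\nu. \tag{1}$$
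As we shall see, knowing the past to within $M^a$ directions locates the next state to within about $M^{\Psi(a)}$. The function $\Psi$ is convex and nondecreasing, and $\Psi(a)-a$ is nonnegative and nonincreasing. If $\Psi(0)<\beta$, there is therefore a unique water level $a^*\in(0,\beta]$ with $\Psi(a^*)=\beta$. In that case put
$$r=\beta-a^*=\int(\varphi(\nu)-a^*)^+\,d\nu. \tag{2}$$
In the finite model, let $I_Y(q)=I(U;Y)$ and $I_Z(q)=I(U;Z)$ for $U\sim q$. Denote their maxima by $C_Y$ and $C_Z$.

**Theorem 1.** *In the finite model, suppose that $C_Z>0$, $L=M^{o(1)}$ and $L/\Lambda\to\lambda\in(0,\infty]$.*

*(i) If $\Psi(0)>\beta$, or if $\Psi(0)<\beta$ and $r/\lambda>C_Z$, then $C^{\rm avg}\to0$.*

*(ii) If $\Psi(0)<\beta$ and $r/\lambda<C_Z$, then*
$$C^{\rm avg}\to\max\{I_Y(q):\ I_Z(q)\ge r/\lambda\}. \tag{3}$$
*If moreover $Z$ is a function of $U$, then $C^{\rm peak}$ has the same limit.*

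**Theorem 2.** *Under the hypotheses of Theorem 1(ii), suppose that $Z=Y$ and that there is no CSIR. Then $C^{\rm avg}\to C_Y-r/\lambda$. If $Y$ is a function of $U$, then $C^{\rm peak}$ has the same limit.*

**Theorem 3.** *In the Gaussian model, fix $L\ge1$ and let*
$$\Phi(g)=\beta-\Psi\big((\beta-2^Lg)^+\big),\qquad g\ge0 .$$
*If $\Phi(g)>g$ for some $g>0$, let $g^*$ be the largest fixed point of $\Phi$. If $\Phi(g)<g$ for all $g>0$, let $g^*=0$. In either case, both $C^{\rm peak}/\log M$ and $C^{\rm avg}/\log M$ converge to*
$$\frac1L\sum_{j=0}^{L-1}\min\{\beta,2^jg^*\}. \tag{4}$$

### A. Converse

The BS may confine the states to arbitrary sets, whose sizes vary from block to block. We first bound the prior probability of such a sequence of sets. Related Szegő-type bounds for intervals of equal length are given in [16]. Put
$$\Gamma(x)=\tfrac12\int\log(1+f_M/x^2)\,d\nu .$$

**Lemma 1.** *For all finite nonempty sets $\mathcal A_1,\dots,\mathcal A_\ell\subset\mathbb Z$,*
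$$\mathbb P\big(\lfloor\Theta_i\rfloor\in\mathcal A_i\ \text{for all } i\big)\le\prod_{i=1}^\ell2^{\frac12-\Gamma(|\mathcal A_i|)} .$$

*Proof:* Let $K$ be the covariance matrix of $\Theta^\ell$, let $x_i=|\mathcal A_i|$, and let $D=\operatorname{diag}(x_i^2)$. The Golden–Thompson inequality [17, Sec. IX.3] states that $\operatorname{tr}e^{H+H'}\le\operatorname{tr}(e^He^{H'})$ for symmetric matrices $H,H'$. Hence, for $t>0$,
$$\operatorname{tr}e^{-t(K+D)}\le\sum_i\big[e^{-t(K+x_i^2I)}\big]_{ii}.$$
Since $\ln y=\int_0^\infty(e^{-t}-e^{-ty})\,dt/t$, it follows that
$$\ln\det(K+D)\ge\sum_i[\ln(K+x_i^2I)]_{ii}.$$
For $v\in\mathbb R^\ell$ let $\hat v(\nu)=\sum_tv_te^{2\pi\sqrt{-1}(t-i)\nu}$. For $y>0$,
$$[(K+yI)^{-1}]_{ii}=\max_v\int\big(2\operatorname{Re}\hat v-(f_M+y)|\hat v|^2\big)d\nu\le\int\frac{d\nu}{f_M+y}.$$
Together with $\ln y=\int_0^\infty(\frac1{1+t}-\frac1{y+t})\,dt$, this gives $[\ln(K+x_i^2I)]_{ii}\ge\int\ln(f_M+x_i^2)\,d\nu$. Expanding in principal minors, we obtain
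$$\sum_{\mathcal J\subseteq[\ell]}\frac{\det K_{\mathcal J}}{\prod_{i\in\mathcal J}x_i^2}=\frac{\det(K+D)}{\det D}\ge\prod_i2^{2\Gamma(x_i)} .$$
Some term on the left is at least $2^{-\ell}$ times the right side. For that $\mathcal J$, the density of $(\Theta_i)_{i\in\mathcal J}$ is at most $(\det K_{\mathcal J})^{-1/2}$. The probability in question is then at most $(\det K_{\mathcal J})^{-1/2}\prod_{i\in\mathcal J}x_i$, which proves the lemma. ∎

Let $F_{i,j}$ consist of $W$ and all echoes through use $j$ of block $i$. Thus $F_{i,0}$ is what the BS knows when block $i$ starts. Define the random uncertainty exponents
$$\alpha_{i,j}=-\tfrac1\Lambda\log P(S_i\mid F_{i,j}).$$
Given $F_{i,0}$, the echoes of block $i$ depend on the trajectory only through $S_i$. The chain rule therefore gives
$$I(\Theta^\ell;F_{\ell,L})=\Lambda\sum_i\mathbb E[\alpha_{i,0}-\alpha_{i,L}]. \tag{5}$$

**Lemma 2.** *In both models, uniformly over all codes and all $\ell$,*
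$$\frac1\ell\sum_i\mathbb E\,\alpha_{i,0}\ge\frac1\ell\sum_i\mathbb E\,\Psi(\alpha_{i,L})-o(1).$$

*Proof:* Let $\kappa_i=\lceil\Lambda\alpha_{i,L}\rceil$, $\omega_i=\lfloor\Theta_i/M\rfloor$ and $V=(\kappa_i,\omega_i)_{i\le\ell}$. Since $\mathbb E\kappa_i\le\Lambda+1$ and $\mathbb E|\omega_i|\le2$, we have $H(V)=O(\ell\log\Lambda)$. The pair $(F_{\ell,L},V)$ determines the sets
$$\mathcal A_i=\{M\omega_i+s:\ 0\le s<M,\ \mathbb P(S_i=s\mid F_{i,L})\ge2^{-\kappa_i}\}.$$
The set $\mathcal A_i$ contains $\lfloor\Theta_i\rfloor$ and has at most $2M^{\alpha_{i,L}}$ elements.

A posterior supported on an event of prior probability $y$ has divergence at least $\log(1/y)$ from the prior. Also, $\Gamma$ is nonincreasing and $\Gamma(2x)\ge\Gamma(x)-1$. By Lemma 1,
$$I(\Theta^\ell;F_{\ell,L})\ge I(\Theta^\ell;F_{\ell,L},V)-H(V)\ge\sum_i\mathbb E\,\Gamma(M^{\alpha_{i,L}})-O(\ell\log\Lambda).$$
For every $a\ge0$,
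$$\frac{\Gamma(M^a)}\Lambda\ge\int\max(\varphi_M,a)\,d\nu-a\ge\Psi(a)-a-\int(\varphi-\varphi_M)^+d\nu .$$
The last integral tends to zero by dominated convergence. Comparison with (5) completes the proof. ∎

We now prepare the three converses. For each $M$, take a code of rate within $1/M$ of $C^{\rm avg}$, long and reliable enough that the Fano term is at most $1/M$. With CSIR,
$$R\le\frac1n\Big(\sum_iH(Y_{i,1},\dots,Y_{i,L})-\sum_{i,j}H(Y_{i,j}\mid U_{i,j})\Big)+o(1), \tag{6}$$
where entropies are differential in the Gaussian model.

Choose a block uniformly at random and drop its index. We use the following fact repeatedly. If $E$ has conditional mass function or density $P(\cdot\mid F)$, and $\psi$ is another one, possibly depending on $F$, then for $\delta>0$
$$\mathbb P\big(P(E\mid F)<M^{-\delta}\psi(E)\big)\le M^{-\delta}. \tag{7}$$
With $E=S$ and uniform $\psi$, this gives $\mathbb P(\alpha_j>1+\delta)\le M^{-\delta}$, so the exponents are uniformly integrable. With $E=S$, $F=F_L$ and $\psi=P(\cdot\mid F_0)$, it gives $\alpha_L\le\alpha_0+\delta$ w.h.p.

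In each proof we pass to a subsequence of $M$ that attains the limit superior to be bounded, and along which the random variables considered converge jointly in law. We keep the same names for their limits. In the limit, $0\le\alpha_L\le\alpha_0$, and Lemma 2 gives $\mathbb E\alpha_0\ge\mathbb E\Psi(\alpha_L)$.

Call the event $\{\alpha_0\le\beta\}$ *lock*, and let $\eta$ be its limiting probability. We will show in each model that blocks out of lock contribute no rate and have $\alpha_L=\alpha_0$. Since $\Psi(a)\ge a$, the inequality $\mathbb E[\alpha_0-\Psi(\alpha_L)]\ge0$ then remains true when restricted to lock. Let bars denote means conditioned on lock. If $\eta>0$, Jensen's inequality gives
$$\Psi(\bar\alpha_L)\le\bar\alpha_0\le\beta. \tag{8}$$
The value of $\eta$ does not appear in (8). This is why intermittent tracking cannot help.

*Proof of the converse of Theorem 1:* Let $Q$ be the type of $(U_1,\dots,U_L)$. Each entry of the difference between the joint type of $(U_j,Y_j,Z_j)_{j\le L}$ and $Q\times P_{YZ|U}$ is an average of $L$ bounded martingale differences. It therefore tends to zero in probability.

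Take $\psi$ proportional to $2^{-LH(\text{type})}$ on output or echo words. Its normalizing sum is at most the number of types, which is polynomial in $L$. Bounding each block entropy in (6) by $-\mathbb E\log\psi(Y^L)$ gives, in the limit,
$$\lim R\le\mathbb E\,I_Y(Q). \tag{9}$$
By Bayes' rule,
$$\Lambda(\alpha_0-\alpha_L)=\log\frac{\prod_jP_{Z|U}(Z_j\mid U_j)}{P(Z^L\mid F_0)} . \tag{10}$$
Apply (7) to the denominator and divide by $L$. In the limit,
$$(\alpha_0-\alpha_L)/\lambda\le I_Z(Q)\quad\text{almost surely}. \tag{11}$$

Next consider blocks out of lock. By Markov's inequality, some input of the block has weight above $M^{\beta+\delta}$ with probability at most $LBM^{-\beta-\delta}\to0$. Let $\underline X_j^\circ$ be the inputs that the encoder would send if every echo of the block were generated from $U=0$. Given $F_0$, they are independent of $S$. They equal the true inputs up to and including the first use with $U_j\ne0$. Those of weight at most $M^{\beta+\delta}$ together cover at most $LM^{\beta+\delta}$ directions. Hence
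$$\mathbb P(\alpha_0>\beta+2\delta\text{ and some }U_j\ne0)\le LM^{-\delta}+o(1)\to0 .$$
When all $U_j$ are zero, the numerator in (10) is a fixed mass function of $Z^L$. By (7), $\alpha_0-\alpha_L\le\delta$ then holds except with probability $M^{-\delta}$. So, in the limit and out of lock, $Q$ is the point mass at $0$ and $\alpha_L=\alpha_0$.

If $\eta=0$, the limiting rate is zero. Otherwise (8) holds, which is impossible when $\Psi(0)>\beta$. When $\Psi(0)<\beta$, it gives $\bar\alpha_L\le a^*$, and so
$$\bar\alpha_0-\bar\alpha_L\ge\Psi(\bar\alpha_L)-\bar\alpha_L\ge\Psi(a^*)-a^*=r . \tag{12}$$
Mutual information is concave in the input law. Thus (11) and (12) give $I_Z(\bar Q)\ge r/\lambda$, while (9) gives $\lim R\le\eta I_Y(\bar Q)$. This proves (i) and the upper bound in (ii). ∎

*Proof of the converse of Theorem 2:* Fano's inequality now involves
$$I(W;Y^n)=I(W,\Theta^\ell;Y^n)-I(\Theta^\ell;Y^n\mid W).$$
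The first term is bounded as in (6) and (9). Because $Z=Y$, the second equals (5). By (12),
$$\lim R\le\mathbb E\big[I_Y(Q)-(\alpha_0-\alpha_L)/\lambda\big]\le\eta\,(C_Y-r/\lambda)\le C_Y-r/\lambda .\qquad∎$$

*Proof of the converse of Theorem 3:* Let $v_j=\frac1\Lambda\log(1+|U_j|^2)$. Since $\mathbb E\|\underline X_j\|^2\le LB$, the $v_j$ are uniformly integrable and $\|\underline X_j\|^2\le M^{\beta+\delta}$ w.h.p. Apply (7) to $S$ given $F_{j-1}$, with $\psi(s)=|\underline X_j(s)|^2/\|\underline X_j\|^2$ whenever $\underline X_j\neq\underline 0$. This gives $|U_j|^2\le M^{\beta-\alpha_{j-1}+2\delta}$ w.h.p.

Now take the density $\psi(z)=\frac\delta\pi(1+|z|^2)^{-1-\delta}$ on $\mathbb C$. The noise density is bounded, so Bayes' rule and (7), applied to $Z_j$ given $F_{j-1}$, give $\alpha_{j-1}-\alpha_j\le(1+\delta)v_j+2\delta$ w.h.p. The same $\psi$ bounds the output entropies in (6) by $(1+\delta)\Lambda\,\mathbb Ev_j+O_\delta(1)$ per use. In the limit, therefore,
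$$\alpha_{j-1}-\alpha_j\le v_j\le(\beta-\alpha_{j-1})^+,\qquad\lim\frac R\Lambda\le\frac1L\sum_{j=1}^L\mathbb Ev_j .$$
Out of lock, induction on $j$ gives $v_j=0$ for all $j$, and hence $\alpha_L=\alpha_0$. In lock, put $g=\beta-\alpha_0$. Induction gives $(\beta-\alpha_j)^+\le\min(\beta,2^jg)$.

If $\eta>0$, it follows that $\bar\alpha_L\ge(\beta-2^L\bar g)^+$. Then (8) gives $\bar g\le\Phi(\bar g)$, so $\bar g\le g^*$. The function $g\mapsto\frac1L\sum_{j<L}\min(\beta,2^jg)$ is concave and nondecreasing, so $\lim R/\Lambda$ is at most (4). ∎

**Remark 1.** If $\Psi(0)<\beta$ and $\varphi>\beta$ on a set of positive measure, then $a^*<\beta$. By (8), every sequence of finite-model codes with nonvanishing rate has $\bar\alpha_L\le a^*$. The BS must resolve the AoD polynomially more finely than the $B$ directions it can illuminate. The refinement that is unnecessary for independent blocks [1] is required here.

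### B. Achievability

We first construct a predictor with short memory. Fix $0\le a<1$ and $p>\Psi(a)$. Let $w$ be the power of two in $[M^a,2M^a)$, and put $\Delta=M^{p-a}$. A *bin* is an aligned interval of $w$ directions. The user's bin is $\xi_i=\lfloor\Theta_i/w\rfloor$.

**Lemma 3.** *Fix an integer $m\ge0$. There is $\epsilon>0$ such that, for large $M$, there exist an integer $k$ with $\Lambda<k=O(\Lambda)$ and real numbers $A_0=1,A_1,\dots,A_k$ with the following property. For each $i$, with probability at least $1-\exp(-M^\epsilon)$,*
$$\Big|\sum_{t=0}^kt^lA_t\,\xi_{i-t}\Big|\le\Delta\qquad\text{for }l=0,\dots,m. \tag{13}$$

*Proof:* By Weierstrass approximation of a continuous even majorant of $\max(\varphi,a)$, there is a cosine polynomial $c(\nu)=\sum_{t\ge0}c_t\cos2\pi t\nu$ with three properties:

- $c_0<p$;
- $c>1$ on an open neighborhood $\mathcal N$ of the exceptional frequencies in Assumption 1(c);
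- $c>\max(\varphi,a)$ outside $\mathcal N$.

For large $M$ we have $f_M\le M^{2c}$ outside $\mathcal N$. Using the variance bound on $\mathcal N$, we get $\int f_MM^{-2c}d\nu\le2$.

Put $\epsilon=(p-c_0)/3$ and $G(z)=2^{-\sum_{t\ge1}c_tz^t}$. On the unit circle, $|G|=2^{c_0-c(\nu)}$. Fix a Taylor polynomial $G_1$ of $G$ with $0<|G_1|\le2^\epsilon|G|$ on the circle. Let $\sum_tA_tz^t=G_1(z)^\Lambda$, padded with zero coefficients so that $k>\Lambda$. Since $G_1$ has no zero on the circle, there we have, for $l\le m$,
$$\Big|\sum_tt^lA_tz^t\Big|=\Big|\Big(z\frac d{dz}\Big)^lG_1^\Lambda\Big|\le O(\Lambda^m)\,M^{p-2\epsilon-c(\nu)} .$$
Thus the Gaussian variable $\sum_tt^lA_t\Theta_{i-t}/w$ has standard deviation at most $\Delta M^{-\epsilon}$ for large $M$. Rounding to bins changes it by at most $\sum_t|t^lA_t|$. Each coefficient of a polynomial is bounded by its maximum on the circle, and $c>a$, so this sum is also at most $\Delta M^{-\epsilon}$. The Gaussian tail bound completes the proof. ∎

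The case $l=0$ of (13) predicts $\xi_i$ to within $\Delta$. The cases $l\ge1$ will let the predictor tolerate $m$ wrong past bins.

In the finite model, the random code assigns a word of length $L$ to each direction, through tables that are i.i.d. over messages and blocks. In each block the BS selects a *window* of directions. It sends the assigned words in the window and zero elsewhere. A block is *missed* if $S_i$ lies outside the window.

The BS restarts at the beginning of each *frame* of $T$ blocks. A stationary Gaussian process with a spectral density is mixing. Together with the i.i.d. tables, noise and any random choices of the BS, the frames therefore form an ergodic sequence. So the fraction of missed blocks converges, as $\ell\to\infty$, to its mean $\varepsilon_M$.

**Lemma 4.** *Suppose that $L\to\infty$ and $\varepsilon_M\to0$. Suppose also that each word is i.i.d. with law $q_L=q$, or that each word is uniform on the class of a type $q_L\to q$. Then rate $I_Y(q)-o(1)$ is achievable.*

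*Proof:* For each message, the receiver concatenates the words assigned to $S_1,\dots,S_\ell$. It accepts the message if the joint type of this sequence and $Y^n$ is within $\varepsilon_M+1/M$ of $q_L\times P_{Y|U}$ in total variation.

Outside missed blocks, $Y^n$ equals the output that the true sequence would produce. The true message is thus accepted with probability tending to one as $\ell\to\infty$. The sequence of any other message is independent of $Y^n$, and its law is at most $(L+1)^{|\mathcal U|\ell}$ times the i.i.d. law $q_L^n$. By the method of types and continuity of mutual information, it is accepted with probability at most $2^{-n(I_Y(q)-o(1))}$ for large $\ell$. A union bound applies, and some realization of the tables and random choices gives a deterministic code. ∎

Each scheme below meets its cost constraint for every realization.

*Proof of achievability in Theorem 1, average cost:* By concavity and continuity, it suffices to achieve $I_Y(q)$ when $I_Z(q)>r/\lambda$. Choose $a<a^*$ close to $a^*$, and $p$, such that
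$$\Psi(a)<p<\beta,\qquad(p-a)/\lambda<I_Z(q). \tag{14}$$

We use Gallager's bound [18, Sec. 5.6] for the echo channel. Suppose that a word of length $n'$ is sent, that each of $N_1$ competing words is independent of that word and the noise, and that every word is i.i.d. with law $q$. Then, for $0<\rho\le1$, some competitor is at least as likely as the sent word with probability at most $N_1^\rho\,2^{-n'E_0(\rho)}$. Here $E_0(\rho)/\rho\to I_Z(q)$ as $\rho\to0$.

By (14), we can fix $\rho$ and $\gamma>0$ such that, for large $M$,
$$(6\Delta)^\rho\,2^{-LE_0(\rho)}\le M^{-2\gamma}.$$
Apply Lemma 3 with $m=\lceil3/\gamma\rceil$, and let $T=M^2$.

Index the bins by $\mathcal R=\{-\frac M{2w},\dots,\frac M{2w}-1\}$. Give each bin an independent i.i.d. word, shared by its directions. Number the blocks of a frame from 1. Call a finite sequence in $\mathcal R$ *admissible* if it satisfies (13) at each of its times greater than $k$. The zero sequence is admissible.

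> **Algorithm 1: JCAS with a noisy echo (one frame)**
>
> 1. In blocks $i\le k^3$, let the window contain all directions.
> 2. In each later block $i$, find an admissible $(\hat\xi_1,\dots,\hat\xi_i)$ that maximizes the likelihood of the echoes of blocks $1,\dots,i-1$. Compute this likelihood as if the word of bin $\hat\xi_t$ had reached the user in every block $t<i$.
> 3. Let the window of block $i$ consist of the bins within $2^{m+1}\Delta$ of $\hat\xi_i$.

The average cost is at most $k^3M/T+O(M^p)$, which is below $B$ for large $M$.

By Assumption 1(b) and Lemma 3, $(\xi_1,\dots,\xi_T)$ lies in $\mathcal R^T$ and is admissible, except with probability $T(2e^{-\Lambda^2/8}+e^{-M^\epsilon})\to0$. Condition on such a trajectory. Until the first miss, the echoes coincide with those of a system that illuminates all directions. It therefore suffices to show that, in the latter system, the computed window excludes $\xi_i$ with probability at most $M^{-3}$ for each $i>k^3$.

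*Few errors are harmless.* Let $\mathcal E\subseteq[k]$ be the set of lags $t$ with $\hat\xi_{i-t}\ne\xi_{i-t}$, and suppose that $|\mathcal E|\le m$. The polynomial $\chi(t)=\prod_{e\in\mathcal E}(1-t/e)$ has degree at most $m$. The absolute values of its coefficients sum to at most $2^m$. Applying (13) to both sequences gives
$$|\xi_i-\hat\xi_i|=\Big|\sum_{t=0}^k\chi(t)A_t(\xi_{i-t}-\hat\xi_{i-t})\Big|\le2^{m+1}\Delta .$$
So the window contains $\xi_i$.

*Many errors are unlikely.* Suppose that $|\mathcal E|>m$. Let $t_1>t_2>\cdots$ be the times before $t_0=i$ at which $\hat\xi$ and $\xi$ differ. Let $h$ be the largest index such that $t_{j-1}-t_j\le k$ for all $j\le h$, and put $\mathcal D=\{t_1,\dots,t_h\}$. Then $h>m$, and for each $h$ there are at most $k^h$ possible sets $\mathcal D$.

The two sequences agree at all positive times in $[t_h-k,t_h-1]$. Switching from either sequence to the other at time $t_h$ thus preserves admissibility. Compare $\hat\xi$ with the sequence that switches from $\hat\xi$ to $\xi$. The likelihood of $\hat\xi$ is maximal and positive. Hence, on the blocks of $\mathcal D$, its words are jointly at least as likely as the true words.

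The opposite switch shows that replacing $\xi$ by $\hat\xi$ on $\mathcal D$ gives an admissible sequence of length $i-1$. We count such replacements in increasing order of time. By (13) with $l=0$, an entry at a time greater than $k$ has at most $3\Delta$ possible values. Entries at times up to $k$ contribute a factor of at most $M^k$ in total. If there are such entries, then $hk>k^3-k$, so $h\ge k^2$ and $M^k\le2^h$. There are therefore at most $(6\Delta)^h$ replacements.

The set of replacements does not depend on the tables. Each replacement differs from $\xi$ throughout $\mathcal D$, so its words there are independent of the true words and the noise. Gallager's bound and $k=O(\Lambda)$ give
$$\mathbb P(|\mathcal E|>m)\le\sum_{h>m}k^hM^{-2\gamma h}\le M^{-3}$$
for large $M$. Hence $\varepsilon_M\to0$, and Lemma 4 applies. ∎

Under a peak constraint the BS cannot begin by illuminating every direction. It guesses the recent trajectory instead. A correct guess takes $\exp(O(\Lambda^2))$ blocks on average, which is far shorter than the time for which the predictor then works.

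*Proof of achievability in Theorem 1, peak cost:* Let $Z$ be a function of $U$. Keep (14) and apply Lemma 3 with $m=0$. Choose a power of two $N_0\in[2\Delta+1,6\Delta]$. For large $M$, $N_0w$ is at most $B$ and divides $M$.

Take types $q_L\to q$. The induced echo type has entropy tending to $I_Z(q)>0$. By (14), its class has at least $N_0$ words for large $M$. None of them is the constant word produced by a miss. Draw $N_0$ distinct words from this class, uniformly and in random order. For each, draw a uniform preimage of type $q_L$. Assign these preimages to the bins according to the bin index modulo $N_0$. By permutation symmetry, each assigned word is uniform on the class of $q_L$.

> **Algorithm 2: JCAS under a peak constraint (one frame)**
>
> 1. Fill a register of the $k$ previous bins with independent uniform integers from $[-M^2,M^2]$.
> 2. In block $i$, compute $-\sum_{t=1}^kA_t\hat\xi_{i-t}$ from the register. Take $N_0$ consecutive bins that include all integers within $\Delta$ of this value. Their directions modulo $M$ form the window.
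> 3. If the echo identifies one of these bins, shift it into the register. Otherwise refill the register as in step 1. Return to step 2.

Let $T=M^{4k}$, so that $\log T=O(\Lambda^2)$. W.h.p., (13) holds throughout the frame, and $|\xi_i|\le M^2$ in the frame and in the $k$ blocks before it. Condition on such a trajectory.

Each filling of the register is correct with probability at least $M^{-3k}$, whatever happened earlier. After a correct filling, the register stays correct and no block is missed. Every miss causes a new filling, so the expected number of misses is at most $M^{3k}$. Thus $\varepsilon_M\le M^{-k}+o(1)$, and Lemma 4 applies. ∎

*Proof of achievability in Theorem 2:* Choose $\tau$ with $r/(\lambda C_Y)<\tau<1$. Run the appropriate algorithm on the first $\lceil\tau L\rceil$ uses of each block, with a capacity-achieving $q$ and tables that do not depend on the message. Since $r/(\tau\lambda)<C_Y=I_Z(q)$, we have $\varepsilon_M\to0$.

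In the remaining uses, send one i.i.d. data word in all directions of the window. On these uses the decoder of Lemma 4 does not need the state, and it achieves $(1-\tau)C_Y-o(1)$. Let $\tau$ decrease to $r/(\lambda C_Y)$. ∎

*Proof of achievability in Theorem 3:* We may assume $g^*>0$. Since $\Phi$ is concave, $\Phi(g)>g$ for all $g$ slightly below $g^*$. Fix such a $g$, and fix $0<\delta<\Phi(g)-g$. For $0\le j\le L$, put $a_j=(\beta-\delta-2^jg)^+$, and let $w_j$ be the power of two in $[M^{a_j},2M^{a_j})$. Then
$$\Psi(a_L)\le\beta-\Phi(g)<a_0,\qquad a_j-a_{j+1}\le\beta-\delta-a_j . \tag{15}$$

Use the register and frames of Algorithm 2, with $a=a_L$ and $\Psi(a_L)<p<a_0$. The predicted window has $O(M^p)=o(w_0)$ directions, and $w_1=o(w_0)$. We can thus enlarge it to an interval of $w_0$ directions made of whole bins of width $w_1$. At use $j+1$, for $0\le j<L$, the BS illuminates an interval of $w_j$ directions and narrows it to one bin of width $w_{j+1}$, as follows.

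Put $n_j=\lfloor\sqrt{B/w_j}\,M^{-\delta/4}\rfloor$ and
$$\mathcal C_j=\Big\{\frac{x+y\sqrt{-1}}{3n_j}:\ x,y\in\mathbb Z,\ n_j\le x,y<2n_j\Big\}.$$
These $n_j^2$ points have moduli in $[\frac13,1]$. By (15), $n_j^2\ge w_j/w_{j+1}$ for large $M$. We can therefore label the bins of width $w_{j+1}$ by an injective map from their index modulo $w_j/w_{j+1}$ to $\mathcal C_j$. The label of the user's bin is a function of $S_i$, because $w_j$ divides $M$.

In each direction of the interval the BS sends
$$\sqrt{B/w_j}\times(\text{data symbol in }\mathcal C_j)\times(\text{label of the bin}).$$
The power is at most $B$. The receiver knows the label, and the BS knows the data symbol. Given either factor, the possible products are at distance at least $M^{\delta/4}/9$ from one another and from zero.

Since $\log T=O(\Lambda^2)$, w.h.p. every noise sample in the frame has modulus below $M^{\delta/4}/18$. On this event the BS detects a miss at the first use, stays silent for the rest of the block, and refills its register. In every other block it learns the user's bin of width $w_L$, and the receiver recovers all $L$ data symbols. By the analysis of Algorithm 2, the long-run fraction $\varepsilon_M'$ of blocks with a wrong symbol decision tends to zero.

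Draw the data symbols of all messages independently and uniformly. Accept a message if it agrees with the decisions in at least a fraction $1-\varepsilon'_M-1/M$ of the blocks. The true message is accepted with probability tending to one as $\ell\to\infty$. Any other is accepted with probability at most $2^\ell(\prod_jn_j^2)^{-(1-o(1))\ell}$. We thus achieve
$$\frac R\Lambda=\frac1L\sum_{j=0}^{L-1}\Big(\beta-a_j-\frac\delta2\Big)-o(1).$$
Since $\beta-a_j\ge\min(\beta,2^jg)$, letting $\delta\to0$ and then $g\to g^*$ gives (4). ∎

## IV. Numerical Examples

### A. Gauss–Markov motion

Let $\Theta_i=\varrho_M\Theta_{i-1}+M^\sigma E_i$, where the $E_i$ are i.i.d. standard Gaussian, $0\le\sigma<1$, and $\varrho_M\in[0,1)$ respects Assumption 1(b). Then $\varphi=\sigma$ away from $\nu=0$, and $\Psi(a)=\max(\sigma,a)$. If $\sigma<\beta$, then $r=0$ and the limit in (3) is $C_Y$, so sensing costs no rate. If $\sigma>\beta$, the capacity tends to zero.

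### B. Band-limited motion

Let $\Theta$ be $M/\Lambda$ times a fixed unit-variance process whose spectral density is positive and continuous for $|\nu|<d/2$ and zero elsewhere, with $0<d<1$. Then $\Psi(a)=d+(1-d)a$ on $[0,1]$. For $\beta>d$,
$$a^*=\frac{\beta-d}{1-d},\qquad r=\frac{d(1-\beta)}{1-d}.$$

Take the noiseless binary channel of [1] under a peak constraint, with $d=\frac14$ and $B=\sqrt M$. Then $a^*=\frac13$ and $r=\frac16$. The capacity tends to $0$ for $\lambda<\frac16$ and to $1$ for $\lambda>\frac16$. Without CSIR, the latter limit becomes $1-\frac1{6\lambda}$.

Sensing can also cost rate when CSIR is available. Let $\mathcal U$ consist of $0$ and sixteen unit-modulus symbols, with $Y=U$ and a noncoherent echo $Z=|U|$. Write $t=\mathbb P(U\ne0)$ and let $H_2$ be the binary entropy. Then (3) maximizes $H_2(t)+4t$ subject to $H_2(t)\ge r/\lambda$, under either cost constraint.

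| Required sensing rate $r/\lambda$ | $\le0.32$ | $0.81$ | just below $1$ | above $1$ |
|---|---|---|---|---|
| Limiting capacity (bits per use) | $4.09$ | $3.81$ | $3$ | $0$ |

### C. Gaussian noise

Keep the band-limited motion and let $B$ be proportional to $M$. This corresponds to a fixed signal-to-noise ratio before beamforming. Then $\Phi(g)=(1-d)\min(1,2^Lg)$. Hence $g^*=1-d$ if $d<1-2^{-L}$, and $g^*=0$ if $d>1-2^{-L}$. For $L=1$,
$$\frac{C^{\rm peak}}{\log M}\to\begin{cases}1-d,&d<\frac12,\\0,&d>\frac12.\end{cases}$$
The pre-log drops from $\frac12$ to zero once the motion occupies more than half of the band.

## V. Conclusion

We determined the large-array capacity of finite-alphabet beam-pointing channels, and the pre-log of the Gaussian channel, for stationary Gaussian motion satisfying Assumption 1. The motion enters through the single function $\Psi$. In the finite model, the echo must deliver $r\log M$ bits per block whenever the user is being served. With CSIR this constrains the input distribution. Without CSIR, and with output feedback, those bits are subtracted from the data.

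The theorems do not cover the boundary cases, finite $M$, or non-orthogonal beams. For finite alphabets with a random echo and a strict peak constraint, Theorem 1(i) holds and (3) is an upper bound, but we have not shown that it is attained.
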